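\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\CR}{\mathcal{C}_R}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\frp}{\mathfrak{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\keywords{Pole placement, Banach algebras, Systems over rings,
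Oka principle, Delay systems, Spatially invariant systems}

\subjclass{Primary 93B55; Secondary 46J05, 32Q56, 93D15}

\title{On pole placement in Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R$ be a commutative unital Banach algebra, real or complex, and
let $(A,B)$ be a reachable pair of matrices over $R$. We ask what can
be achieved by a static state feedback $F$ with entries in $R$. The
pair is shown to be pole assignable over $R$ if and only if it is
pole assignable by continuous feedback on the maximal ideal space.
Likewise, a given matrix over $R$ is similar to some $A+BF$ if and
only if this is so over the continuous functions. (For real $R$, the
functions must respect complex conjugation.) For prescribed multiple
poles the same principle holds up to an arbitrarily small error, and
a counterexample shows that the error cannot be removed. No
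involution on $R$ is needed. Applications are given to systems with
several delays and to spatially invariant systems.
\end{abstract}

\maketitle

\section{Introduction}

The state feedback $u=Fx$ turns the system $\dot x=Ax+Bu$ into
$\dot x=(A+BF)x$. Over $\mK=\mR$ or $\mC$, its effect on the
eigenvalues is described by the following classical result
\cite{Won}.

\begin{proposition}
\label{prop_classical}
Let $A\in\mK^{n\times n}$, $B\in\mK^{n\times m}$ be such that $(A,B)$
is controllable. Then for all $\lambda_1,\dots,\lambda_n\in\mK$ there
is an $F\in\mK^{m\times n}$ with
\begin{equation}
\label{eq_poles}
\det(sI-A-BF)=(s-\lambda_1)\cdots(s-\lambda_n).
\end{equation}
\end{proposition}

Rosenbrock's theorem \cite{Ros} goes further, and lists the
similarity classes that $A+BF$ can have.

For systems with delays, with parameters, or with a spatially
invariant structure, the entries of $A$ and $B$ lie in a commutative
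ring $R$, and $F$ is wanted over the same ring. The pair $(A,B)$ is
called {\em reachable} if $[\,B\;\;AB\;\;\cdots\;\;A^{n-1}B\,]$ has a
right inverse over $R$. It is called {\em pole assignable} if
\eqref{eq_poles} has a solution $F\in R^{m\times n}$ for all
$\lambda_1,\dots,\lambda_n\in R$. Reachable pairs are pole assignable
over a principal ideal domain \cite{Mor}, and over polynomial rings
when the controllability indices are constant \cite{Byr78}. In
general they are not, already over $\mR[x,y]$ and $\mC[x,y]$
\cite{BSSV,Tan}. The usual remedy is to add states to the controller
\cite{EmrKha}. For recent results on continuous families over an
interval or a circle, see \cite{SchWir}.

When $R$ is a Banach algebra, there is a natural plan: solve the
problem continuously on the maximal ideal space, and then return to
$R$. Byrnes \cite{Byr80} proposed this for the Riccati equation.
Curtain and Sasane \cite{CurSas} showed that his assertion is false
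for a general involution, and proved it for symmetric ones. For
related work on stabilization see \cite{GreKam,Bun}, and see
\cite{BST}, where systems with several delays are stabilized under an
additional hypothesis on a Riccati solution. In \cite{CurSas}, the
return to $R$ is made by an implicit function theorem, which is
available because the stabilizing solution is isolated. The solutions
of a pole placement problem with several inputs are far from
isolated, and a continuous one need not be a Gelfand transform, or
even close to one. We show that the plan can be carried out
nevertheless, in every commutative unital Banach algebra.

\begin{notation}
$R$ is a commutative unital Banach algebra over $\mK=\mR$ or $\mC$.
It need not be semisimple. $M(R)$ is the compact space of nonzero
$\mK$-algebra homomorphisms $\varphi:R\to\mC$, and
$\widehat{a}(\varphi)=\varphi(a)$ is the Gelfand transform, which is
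applied to matrices entrywise. It takes values in the algebra
$$
\CR:=\begin{cases}
C(M(R);\mC) & \textrm{if }\mK=\mC,\\
\{f\in C(M(R);\mC): f(\overline{\varphi})=\overline{f(\varphi)}
\textrm{ for all }\varphi\} & \textrm{if }\mK=\mR.
\end{cases}
$$
A pair $(A,B)$ over $R$ is reachable if and only if
$(\widehat{A}(\varphi),\widehat{B}(\varphi))$ is controllable for all
$\varphi\in M(R)$. Indeed, both conditions say that the maximal
minors of the controllability matrix generate the unit ideal.
\end{notation}

The first of our main results says that pole assignability is a
topological property.

\begin{theorem}
\label{thm_poles}
Let $A\in R^{n\times n}$, $B\in R^{n\times m}$ form a reachable pair.
Then the following are equivalent:
\begin{enumerate}
\item $(A,B)$ is pole assignable over $R$.
\item $(\widehat{A},\widehat{B})$ is pole assignable over $\CR$.
\item For some $F\in\CR^{m\times n}$, the matrix
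  $\widehat{A}+\widehat{B}F$ has $n$ distinct constant eigenvalues in
  $\mK$.
\end{enumerate}
\end{theorem}

The second does the same for Rosenbrock's problem. It applies whether
or not the pair is pole assignable.

\begin{theorem}
\label{thm_similar}
Let $A\in R^{n\times n}$, $B\in R^{n\times m}$ form a reachable pair,
and let $T\in R^{n\times n}$. Then the equation
\begin{equation}
\label{eq_similar}
(A+BF)W=WT
\end{equation}
has a solution $F\in R^{m\times n}$, $W\in GL_n(R)$ if and only if
the equation $(\widehat{A}+\widehat{B}F)W=W\widehat{T}$ has a
solution $F\in\CR^{m\times n}$, $W\in GL_n(\CR)$.
\end{theorem}

Both the controllability indices of $(\widehat A,\widehat B)$ and the
Jordan structure of $\widehat T$ may vary over $M(R)$.

One might expect a similar statement for a single prescribed
characteristic polynomial. In Section~\ref{section_counterexample} we
will see that this fails for the polynomial $s^2$. What is true for
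multiple poles is the following.

\begin{theorem}
\label{thm_multiple}
Let $A\in R^{n\times n}$, $B\in R^{n\times m}$ form a reachable pair.
Let $\Delta_1,\dots,\Delta_q$ be open discs with disjoint closures
and with centres $\lambda_1,\dots,\lambda_q\in\mK$, and let
$n_1,\dots,n_q$ be positive integers with sum $n$. Suppose that for
some $F_0\in\CR^{m\times n}$, the matrix $\widehat A+\widehat BF_0$
has $n_i$ eigenvalues in $\Delta_i$, for each $i$ and at each point
of $M(R)$. Then for every sufficiently small $\epsilon>0$ there is an
$F\in R^{m\times n}$ such that $\widehat A+\widehat B\widehat F$ has
$n_i$ eigenvalues within $\epsilon$ of $\lambda_i$, for each $i$ and
at each point of $M(R)$.
\end{theorem}

In two situations the topological conditions can be verified once and
for all.

\begin{corollary}
\label{cor_shift}
Let $(A,B)$ be a reachable pair over $R$. For all $\alpha>0$ and
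$\beta\in\mK$ there is an $F$ over $R$ such that $A+BF$ is similar
over $R$ to $\alpha A+\beta I$.
\end{corollary}

\begin{corollary}
\label{cor_dim2}
If $\mK=\mC$ and $M(R)$ has covering dimension at most $2$, then
every reachable pair over $R$ is pole assignable.
\end{corollary}

Corollary~\ref{cor_shift} gives stabilization with any decay rate. In
Section~\ref{section_applications} we use its real case to stabilize
reachable systems with any number of delays by a static real feedback
with finitely many delays. We also treat the weighted Wiener algebras
of \cite{CurSas}, without the Gelfand--Raikov--Shilov condition.

In the proofs, given in Section~\ref{section_proof}, the implicit
function theorem is replaced by Gromov's Oka principle \cite{Gro}, in
the stratified form proved by Forstneri\v{c} \cite{For1}. The passage
from an Oka principle to Banach algebras is classical; see
\cite{Tay}. The stratified principle was applied to a matrix
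factorization problem in \cite{IvaKut}. Our main task is to show that
the solution manifolds of the feedback problems meet its hypotheses.
We also derive the version with complex conjugation that real
algebras require. The proofs give no bound on $F$, and they use
commutativity in an essential way.

\section{A counterexample for multiple poles}
\label{section_counterexample}

The obstruction below is a holomorphic relative of the line bundle
obstructions in \cite{BSSV,Tan}. Here and later, $E_{ij}$ denotes a
matrix unit.

\begin{example}
\label{example_counter}
Identify $\mC^8$ with the space of pairs $(A,Q)$ of $2\times2$
matrices. Let $X$ be the closed polydisc of radius $2$, and let $R$
be the algebra of continuous functions on $X$ that are holomorphic in
its interior, so that $M(R)=X$. View $A$ and $Q$ as matrices over
$R$, and put
$$
B=[\,Q\;\;\;I-AQ\,].
$$
The pair $(A,B)$ is reachable, since $(I-AQ)+A\cdot Q=I$.

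\medskip

\noindent{\bf Claim 1:} There is a continuous $F$ on $X$ such that
$A+BF$ is nilpotent.

\medskip

\noindent Let $\Sigma\subset X$ be the compact set where $B$ is not
surjective. At a point of $\Sigma$ there is a row $e\neq0$ with
$eQ=0$ and $eAQ=e$, and so $e$ and $eA$ are independent. The matrix
$N_0:=A-QA^2$ has the form $A+BF_0$, and it satisfies $eN_0=eA$ and
$eAN_0=0$. Hence $N_0$ is nonzero and nilpotent on $\Sigma$.

At a point of $\Sigma$, the derivative at $F_0$ of the map
$F\mapsto(\tr(A+BF),\det(A+BF))$ is
$H\mapsto(\tr BH,-\tr N_0BH)$. It is surjective. For if
$(c_0I+c_1N_0)B=0$, then $c_0I+c_1N_0=0$ by controllability, whence
$c_0=c_1=0$. Restrict $F-F_0$ to the orthogonal complement of the
kernel of the derivative at $F_0$. The implicit function theorem then
gives a continuous $F_1$ near $\Sigma$ with $A+BF_1$ nilpotent.

Let $\theta$ be a cut-off function that is $1$ near $\Sigma$ and is
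supported where $F_1$ is defined. Then
$F=\theta F_1+(\theta-1)B^*(BB^*)^{-1}A$ is continuous on $X$, and
$A+BF=\theta(A+BF_1)$.

\medskip

\noindent{\bf Claim 2:} There is no $F$ over $R$ such that $A+BF$ is
nilpotent.

\medskip

\noindent Suppose that $N=A+BF$ is nilpotent. For $g\in SU(2)$
consider the interior point $x(g)=(gE_{21}g^{-1},gE_{12}g^{-1})$ of
$X$ and the row $e(g)=[\,0\;\;1\,]g^{-1}$. At $x(g)$ we have
$e(g)B=0$, and so
\begin{equation}
\label{eq_nonzero}
e(g)N(x(g))=[\,1\;\;0\,]g^{-1}\neq0.
\end{equation}
Every divisor on the open polydisc is principal. So we may write
$N=fN'$ there, with $f$ scalar and with the zero set of $N'$ of
codimension at least $2$. The complement $U$ of this zero set is
simply connected, and it contains every $x(g)$.

The map $v\mapsto vv^\top(E_{12}-E_{21})$ is a double covering of the
nonzero nilpotent matrices by $\mC^2\setminus\{0\}$. Thus
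$N'=vv^\top(E_{12}-E_{21})$ for a continuous $v$ on $U$. By
\eqref{eq_nonzero}, the function $h(g)=e(g)v(x(g))$ has no zeros on
the sphere $SU(2)$. But $h(-g)=-h(g)$, contradicting the Borsuk--Ulam
theorem.

\medskip

Hence one cannot take $\epsilon=0$ in Theorem~\ref{thm_multiple},
even if $F_0$ places the poles exactly. Nor can one take $\alpha=0$
in Corollary~\ref{cor_shift}.
\hfill$\Diamond$
\end{example}

\section{Proof of the main results}
\label{section_proof}

\subsection{Results from Oka theory}

A {\em spray} for a holomorphic submersion $\pi:Z\to X$ is a
holomorphic map $\phi:Z\times\mC^k\to Z$ with $\phi(z,0)=z$ and
$\pi(\phi(z,t))=\pi(z)$. It is {\em dominating} if
$\partial_t\phi(z,0)$ maps $\mC^k$ onto the {\em vertical space}
$\ker d\pi_z$, for every $z$. A complex manifold is {\em Oka} if
holomorphic maps into it from neighbourhoods of compact convex sets
in Euclidean spaces can be uniformly approximated on these sets by
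entire maps.

A {\em stratification} of $X$ is a finite chain
$X=X_0\supset\dots\supset X_k=\emptyset$ of closed analytic subsets
whose differences $X_i\setminus X_{i+1}$ are smooth and of pure
dimension. The components of the differences are the strata. We call
$\pi$ {\em admissible} if, for some stratification, one of the
following holds:
\begin{itemize}
\item[(a)] over each stratum, $\pi$ is a holomorphic fibre bundle
  with Oka fibre;
\item[(b)] each point of each stratum has a neighbourhood in that
  stratum over which $\pi$ has a dominating spray.
\end{itemize}
The following is contained in \cite[Theorems~1.4 and~8.3]{For1}.

\begin{proposition}
\label{prop_oka}
Let $\pi$ be an admissible submersion onto a Stein manifold $\Omega$,
and let $H\subset\Omega$ be compact and holomorphically convex
(possibly empty). Every continuous section $\sigma_0$ that is
holomorphic near $H$ can be joined to a holomorphic section
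$\sigma_1$ by a homotopy of sections $\sigma_t$ that are uniformly as
close to $\sigma_0$ on $H$ as desired.
\end{proposition}

We also need the next facts; see \cite[Theorems~2.6 and~2.11,
Proposition~2.13]{For2}.

\begin{proposition}
\label{prop_examples}
Complex Lie groups are Oka, and so is the complement in $\mC^k$ of an
algebraic set of codimension at least $2$. In a holomorphic fibre
bundle with Oka fibre, the total space is Oka if and only if the base
is.
\end{proposition}

\subsection{From continuous solutions to solutions over $R$}

In this subsection, $Z\subset\mC^N\times\mC^d$ is a complex
submanifold that is the zero set of polynomials with real
coefficients, and the projection $Z\to\mC^N$ is an admissible
submersion. We regard the fibres $Z_x$ as subsets of $\mC^d$, and
sections as $\mC^d$-valued maps. We write
$f^\dagger(x)=\overline{f(\overline x)}$, and call $f$ {\em real} if
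$f^\dagger=f$. A set is {\em invariant} if it is preserved by complex
conjugation.

Since $Z$ is Stein, there is a projection $p(z)$ of $\mC^d$ onto the
vertical space at $z$ that depends holomorphically on $z\in Z$.
Replacing $p$ by $(p+p^\dagger)/2$, we make it real. The map
$(x,y,v)\mapsto(x,y+v)$, where $v\in\ker p(x,y)$, is biholomorphic
from a neighbourhood of the zero section of $\ker p$ onto a
neighbourhood of $Z$. This gives a real holomorphic retraction
$(x,y)\mapsto(x,\rho(x,y))$ of an invariant neighbourhood of $Z$ onto
$Z$.

\begin{lemma}
\label{lemma_real}
Let $K\subset\mC^N$ be compact, polynomially convex and invariant. If
$Z$ has a real continuous section near $K$, then it has a real
holomorphic section near $K$.
\end{lemma}

\begin{proof}
Let $\Omega\supset K$ be an invariant open polynomial polyhedron on
which the given section $\sigma$ is defined. The sets
$$
K_j=\{x\in K: x_{j+1},\dots,x_N\in\mR\}\quad(0\leq j\leq N)
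$$
are polynomially convex. We show by induction on $j$ that there is a
real continuous section on $\Omega$ which is holomorphic near $K_j$.
All cut-off functions $\theta$ below take values in $[0,1]$ and
satisfy $\theta(\overline x)=\theta(x)$.

On $K_0\subset\mR^N$, approximate $\sigma$ by a polynomial map $g$
with real coefficients. Then $\rho(x,\theta g+(1-\theta)\sigma)$
settles the case $j=0$, if $\theta=1$ near $K_0$ and $\theta$ is
supported sufficiently close to $K_0$.

Now let $\sigma$ be real, and holomorphic near $K_{j-1}$. We will
make it holomorphic on the upper half of $K_j$, and glue the result
to its mirror image.

\medskip

\noindent{\em Step 1: local coordinates.} Let $H\subset\Omega$ be an
invariant, compact, polynomially convex neighbourhood of $K_{j-1}$
near which $\sigma$ is holomorphic. Put $p_x=p(x,\sigma(x))$. There
is a $\delta'>0$ such that for $x$ near $H$, the map
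$y\mapsto p_x(y-\sigma(x))$ takes a neighbourhood $N_x$ of
$\sigma(x)$ in $Z_x$ biholomorphically onto the open $\delta'$-ball
in the range of $p_x$. Its inverse $\psi_x$ is holomorphic in $x$ and
compatible with conjugation. Choose $\delta>0$ such that
$|p_xw|<\delta'/2$ for these $x$ and for $|w|<4\delta$. With a
cut-off function that is $1$ near $H$,
$$
S_0(x,w):=\psi_x(\theta(x)p_xw)
$$
(understood as $\sigma(x)$ where $\theta=0$) is a continuous section
of the pull-back of $Z$ to $\Omega\times\{|w|<4\delta\}$. It is
holomorphic near $H':=H\times\{|w|\leq3\delta\}$, and
$S_0(x,0)=\sigma(x)$.

\medskip

\noindent{\em Step 2: the linear problem.} Choose an invariant,
smoothly bounded, strictly pseudoconvex open set $U$ with
$K_j\subset U\Subset\Omega$, and an $\eta>0$, such that
$$
U^0:=U\cap\{|\im x_j|<\eta\}\subset H.
$$
Put $U^\pm=U\cap\{\pm\im x_j>-\eta\}$. The $\bar\partial$-equation on
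$U$ has a linear solution operator that is bounded in the supremum
norm \cite{HenLei}. By the usual solution of Cousin's problem, every
$f\in H^\infty(U^0)$ therefore splits as $f_+-f_-$, where
$f_\pm\in H^\infty(U^\pm)$ depend boundedly and linearly on $f$. Set
$\Phi f=(f_++f_-^\dagger)/2$. Then $\Phi$ is a bounded real-linear
map into $H^\infty(U^+)$, and
\begin{equation}
\label{eq_cousin}
\Phi f-(\Phi f)^\dagger=f\textrm{ on }U^0,
\textrm{ whenever }f^\dagger=-f.
\end{equation}

\medskip

\noindent{\em Step 3: gluing.} By Proposition~\ref{prop_oka}, there
is a homotopy $S_t$ from $S_0$ to a holomorphic section $S_1$ that
stays within $\epsilon$ of $S_0$ on $H'$. For small $\epsilon$ we
have $S_t(x,w)\in N_x$ on $H'$. The map
$$
e(x,w):=p_x(S_1(x,w)-\sigma(x))-p_xw
$$
is $O(\epsilon)$ on $H'$. By Cauchy's estimates, so is its derivative
in $w$, for $|w|\leq\delta$. Write $e[u](x)=e(x,u(x))$ for
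$x\in U^0$. Since $\Phi$ and $\delta$ do not depend on $\epsilon$,
the map
$$
u\mapsto-\Phi\big(e[u]-e[u]^\dagger\big)
$$
is, for small $\epsilon$, a contraction of the closed $\delta$-ball
of $H^\infty(U^+;\mC^d)$. Let $u$ be its fixed point, and put
$\sigma'(x)=S_1(x,u(x))$ on $U^+$. By \eqref{eq_cousin}, $u+e[u]$ is
real on $U^0$. Applying $p_x$, we see that $p_x(\sigma'-\sigma)$ is
real on $U^0$, and hence so is $\sigma'$. Thus $\sigma'$ and
$\sigma'^\dagger$ together define a real holomorphic section on $U$.

\medskip

\noindent{\em Step 4: extension to $\Omega$.} Following $S_t(x,0)$
and then $S_1(x,tu(x))$ gives a homotopy $h_t$ from $\sigma$ to
$\sigma'$ on $U^+$, with $h_t(x)\in N_x$ for $x\in U^0$. Put
$k_t=p_x(h_t-\sigma)$ on $U^0$. Let $\chi$ be a continuous function
of $\im x_j$ with values in $[0,1]$, such that
$\chi(x)+\chi(\overline x)=1$, and $\chi=1$ for $\im x_j\geq\eta/2$.
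Define
$$
\widetilde h_t=\psi_x\big(\chi k_t+(1-\chi)k_t^\dagger\big)
\textrm{ on }U^0,
$$
and extend it by $h_t$ to the rest of $U^+$ and by $h_t^\dagger$ to
the rest of $U^-$. This is a homotopy of real sections on $U$, from
$\sigma$ to the section found in Step~3. If $\theta$ is supported in
$U$ and is $1$ near $K_j$, then $\widetilde h_{\theta(x)}(x)$,
extended by $\sigma$, completes the induction.
\end{proof}

\begin{proposition}
\label{prop_transfer}
Let $a\in R^N$, and suppose that there is a $y\in\CR^d$ such that
$(\widehat a,y)$ maps $M(R)$ into $Z$. Then there is a $b\in R^d$
such that every real polynomial vanishing on $Z$ vanishes at $(a,b)$.
\end{proposition}

\begin{proof}
We may append elements of $R$ to the tuple $a$, and replace $Z$ by
its pull-back to the larger base. This preserves all hypotheses. By
the Stone--Weierstrass theorem we may thus assume that $y$ is
uniformly close to $g(\widehat a)$, for a continuous map $g$ on
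$\mC^N$. If $\mK=\mR$, we replace $g$ by $(g+g^\dagger)/2$. Then
$\rho(x,g(x))$ is a continuous section on a neighbourhood $O$ of the
joint spectrum $\widehat a(M(R))$.

By the Arens--Calder\'on lemma \cite[Chapter~III]{Gam}, we can append
further elements so that the polynomial hull $K$ of the new joint
spectrum projects into $O$. (For $\mK=\mR$, apply the lemma to the
complexification of $R$, and append the real and imaginary parts of
the elements it provides. Then $K$ is invariant.) So there is a
continuous section near $K$, which is real if $\mK=\mR$.

Proposition~\ref{prop_oka} or Lemma~\ref{lemma_real} now gives a
holomorphic section $\sigma$ near $K$, which is real if $\mK=\mR$.
Define $b=\sigma(a)$ by the holomorphic functional calculus. As the
calculus is a homomorphism, $(a,b)$ satisfies the equations of $Z$.
If $\mK=\mR$, then by the Oka--Weil theorem $\sigma$ is a uniform
limit near $K$ of polynomials with real coefficients, and so
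$b\in R^d$.
\end{proof}

\subsection{Sprays on spaces of Krylov bases}

Fix positive integers $\kappa_1\leq\dots\leq\kappa_r$ with sum $n$.
Let $Y_\kappa$ be the set of all $(T,b)$, where $T\in\mC^{n\times n}$
and $b=(b_1,\dots,b_r)\in(\mC^n)^r$, such that the vectors
$$
T^pb_i\quad(1\leq i\leq r,\;0\leq p<\kappa_i)
$$
form a basis of $\mC^n$. For fixed $T$, the set of such $b$ is the
complement of the zero set of a polynomial of degree $n$. Complements
of hypersurfaces often carry no nontrivial sprays. The following
lemma is the heart of Theorem~\ref{thm_similar}.

\begin{lemma}
\label{lemma_krylov}
The submersion $Y_\kappa\to\mC^{n\times n}$, $(T,b)\mapsto T$, has a
dominating spray.
\end{lemma}

\begin{proof}
{\em Step 1: coordinates.} For a column $f\in\mC[s]^r$ put
$b\cdot f=\sum_if_i(T)b_i$. For a polynomial matrix $\xi$, define
$b\cdot\xi$ column by column, so that
$(b\cdot\xi)\cdot\zeta=b\cdot(\xi\zeta)$. Let
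$$
\calP=\{f\in\mC[s]^r:\deg f_i<\kappa_i\textrm{ for all }i\}.
$$
Then $(T,b)\in Y_\kappa$ if and only if the map
$\Gamma:\calP\to\mC^n$, $f\mapsto b\cdot f$, is bijective.

Let $D_0=\diag(s^{\kappa_1},\dots,s^{\kappa_r})$, and let $\calD$ be
the affine space of polynomial matrices $D$ such that the columns of
$D-D_0$ are in $\calP$. Denote the polynomial part and the strictly
proper part of a rational matrix by $(\cdot)_+$ and $(\cdot)_-$. For
$D\in\calD$ we have $D=D_0(I+O(1/s))$. Hence every polynomial column
$f$ is congruent modulo $D\,\mC[s]^r$ to exactly one element of
$\calP$, namely $\rem_Df:=D(D^{-1}f)_-$.

For $(T,b)\in Y_\kappa$ there is a unique $D\in\calD$ with
$b\cdot D=0$, and then $b\cdot f=\Gamma\rem_Df$ for all $f$. The map
$(T,b)\mapsto(D,\Gamma)$ is an isomorphism of algebraic varieties
\begin{equation}
\label{eq_product}
Y_\kappa\cong\calD\times GL_n(\mC).
\end{equation}
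Its inverse is given by $b_i=\Gamma e_i$ and
$T\Gamma f=\Gamma\rem_D(sf)$.

Let $\xi$ be a polynomial matrix of bounded degree that depends
holomorphically on $D$. It defines a vertical vector field $V_\xi$ by
$\dot T=0$, $\dot b=b\cdot\xi$. In the coordinates
\eqref{eq_product}, this field reads
\begin{equation}
\label{eq_field}
\dot D=-\rem_D(\xi D),\qquad\dot\Gamma f=\Gamma\rem_D(\xi f).
\end{equation}

\medskip

\noindent{\em Step 2: three kinds of sprays with one parameter $t$.}

(i) Let $\xi=s^pE_{ij}$ with $0\leq p\leq\kappa_i-\kappa_j$. Then
$\exp(t\xi)$ is a polynomial matrix which maps $\calP$ onto itself.
So $b\mapsto b\cdot\exp(t\xi)$ is a spray, with velocity $V_\xi$.

(ii) Let $i<j$. We first reduce $D$ by row operations. In row $k$,
for $p=\kappa_k-1,\dots,0$ in turn, and for each $l$ with
$\kappa_l\leq p$, cancel the term in $s^p$ of the $l$th entry by
subtracting a multiple of $s^{p-\kappa_l}$ times row $l$ of $D$. The
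other terms affected have degree less than $p$. The outcome is a
unipotent polynomial matrix $u=u(D)$, depending polynomially on $D$,
such that
$$
u(D_0)=I,\quad u\calP=\calP,\quad uD\in\calD,\quad
uD=(I+O(1/s))D_0.
$$
Put $g=I+tE_{ij}$. We claim that $b\mapsto b\cdot(u^{-1}gu)$ maps
$Y_\kappa$ into itself. Otherwise there is a nonzero $f\in\calP$ with
$b\cdot(u^{-1}gf)=0$, that is, $gf=uDh$ for a nonzero polynomial
column $h$. Let $vs^d$ be the leading term of $D_0h$, and hence of
$uDh$. The vector $v$ is supported on $\{l:\kappa_l\leq d\}$. Since
$\kappa_i\leq\kappa_j$, so is the nonzero vector
$g^{-1}v=v-tv_je_i$. But $g^{-1}v$ is the coefficient of $s^d$ in
$f\in\calP$, and so it is supported on $\{l:\kappa_l>d\}$. This
contradiction proves the claim. We get a spray with velocity
$V_\zeta$, where $\zeta=u^{-1}E_{ij}u$ and $\zeta(D_0)=E_{ij}$.

(iii) The third kind is modelled on the Gelfand--Zeitlin flows of
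\cite{KosWal}. Let $1\leq l\leq r$ and $p\geq0$. Split $D$ into
blocks $D_{11},D_{12},D_{21},D_{22}$, with $D_{11}$ of size
$l\times l$. Put $G=s^pD_{21}D_{11}^{-1}$, $H=s^pD_{11}^{-1}D_{12}$,
and
$$
\xi=\begin{bmatrix}s^pI&0\\G_+&0\end{bmatrix},\qquad
\eta=\begin{bmatrix}s^pI&H_+\\0&0\end{bmatrix}.
$$
Using $GD_{12}=D_{21}H$, we obtain
\begin{equation}
\label{eq_GZ}
D\eta-\xi D=\begin{bmatrix}0&-D_{11}H_-\\
G_-D_{11}&G_-D_{12}-D_{21}H_-\end{bmatrix}.
\end{equation}
Row $k$ on the right has degree less than $\kappa_k$; for $k>l$ this
uses $\kappa_l\leq\kappa_k$. So by \eqref{eq_field}, the matrix
\eqref{eq_GZ} is $\dot D$ for the field $V_\xi$. Along this field
$D_{11}$ is constant. Hence $D_{12}$ and $D_{21}$ satisfy linear
equations with constant coefficients, and $D_{22}$ is found by
integration. Finally, $\Gamma$ satisfies a linear equation with
entire coefficients, and stays invertible. Thus the flow of $V_\xi$
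exists for all $t\in\mC$, and it is a spray. At $D=D_0$ we have
$\dot D=0$ and $\xi=s^p(E_{11}+\dots+E_{ll})$.

\medskip

\noindent{\em Step 3: the points with $D=D_0$.} Consider the sprays
(i)--(iii), together with their conjugates by the flows (iii) at
arbitrary times. Fix a point $(T,b)$ with $D=D_0$. Let $\Lambda$ be
the space of polynomial matrices $\omega$ such that $b\cdot\omega$ is
in the span of the velocities of these sprays at $(T,b)$. By (iii),
$\Lambda$ contains every $s^pE_{ll}$.

Let $V_\xi$ be of kind (iii), and $V_\zeta$ of kind (i) or (ii).
Differentiating the conjugates with respect to the time of the flow,
we see that the span contains
$$
[V_\xi,V_\zeta]=b\cdot(\xi\zeta-\zeta\xi+V_\xi\zeta-V_\zeta\xi).
$$
Let $i<j$ and take $l=i$. Let $\zeta$ be either the matrix in (ii),
or $s^{\kappa_j-\kappa_i}E_{ji}$. In both cases
$\rem_{D_0}(\zeta(D_0)D_0)=0$. So $\dot D=0$ at our point for both
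fields, and the last two terms in the bracket vanish. What remains is
$\pm\, b\cdot s^p\zeta(D_0)$. Hence $\Lambda$ contains $s^pE_{ij}$
for all $p\geq0$, and $s^pE_{ji}$ for all $p\geq\kappa_j-\kappa_i$.
The other $s^pE_{ji}$ are supplied by (i). So $\Lambda$ contains all
polynomial matrices, and the velocities span the vertical space.

All our sprays commute with the action
$(T,b)\mapsto(gTg^{-1},gb)$ of $GL_n(\mC)$, which is transitive on
each level set of $D$. Therefore a finite family $\mathcal F$ of them
has velocities that span the vertical space wherever $D$ is in a
certain neighbourhood of $D_0$.

\medskip

\noindent{\em Step 4: all points.} For $\mu\neq0$, the automorphism
$$
(T,b)\mapsto(\mu T,\mu^{-\kappa_1}b_1,\dots,\mu^{-\kappa_r}b_r)
$$
of $Y_\kappa$ permutes the fibres. It replaces the entry $D_{ij}(s)$
by $\mu^{\kappa_i}D_{ij}(s/\mu)$, and so it takes $D$ to $D_0$ in the
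limit $\mu\to0$. Let $\mathcal F_\mu$ be the pull-back of
$\mathcal F$ by this automorphism. At any given point, the velocities
of $\mathcal F_\mu$ span for small $\mu$, and hence for all but
countably many $\mu$.

Now start with $\mathcal F$, and let $\Sigma$ be the analytic set
where the velocities fail to span. Choose a point on each of its
countably many irreducible components, and add a family
$\mathcal F_\mu$ that spans at all these points. This lowers
$\dim\Sigma$. After finitely many repetitions, $\Sigma$ is empty. The
composition of the sprays so chosen, each with its own parameter, is
a dominating spray.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_similar}}

Let $\mC^N$ be the space of all tuples
$x=(A,B,C_0,\dots,C_{n-1},T)$ of complex matrices, with $C_k$ of size
$m\times n$, and put
$$
\widetilde B=\Big[\,B\;\;\;I-\sum_{k=0}^{n-1}A^kBC_k\,\Big].
$$
The pair $(A,\widetilde B)$ is controllable at every point of
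$\mC^N$. For a reachable pair over $R$, we can choose the $C_k$ over
$R$ so that the second block of $\widetilde B$ is zero. Feedback
through $\widetilde B$ is then the same as feedback through $B$. Let
$$
Z=\{(x,F,W,V):WV=I,\;(A+\widetilde BF)W=WT\}.
$$
We check that $Z$ satisfies the hypotheses of
Proposition~\ref{prop_transfer}.

For each $x$, the map
\begin{equation}
\label{eq_submersion}
(F,W)\mapsto W^{-1}(A+\widetilde BF)W
\end{equation}
is a submersion. Indeed, with $A_F=A+\widetilde BF$, the range of its
derivative is conjugate to the space of all
$\widetilde BH+A_FX-XA_F$. A matrix $Y$ that annihilates this space
under the trace pairing satisfies $Y\widetilde B=0$ and $YA_F=A_FY$.
So $Y=0$, by controllability. It follows that $Z$ is a manifold, and
that $Z\to\mC^N$ is a submersion.

Stratify $\mC^N$ by algebraic sets so that the ranks of the matrices
$[\,\widetilde B\;\cdots\;A^k\widetilde B\,]$ are constant on each
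stratum. Then so are the nonzero controllability indices
$\kappa_1\leq\dots\leq\kappa_r$. By Brunovsk\'y's theorem \cite{Bru},
the pairs with given indices form one orbit of the algebraic group
generated by feedback and by changes of basis in the state and input
spaces. The orbit map has local holomorphic sections. So, locally on
a stratum, we may take $(A,\widetilde B)$ to be the constant system
\begin{equation}
\label{eq_brunovsky}
\dot\xi_{i,p}=\xi_{i,p+1}\;\;(0\leq p<\kappa_i-1),\qquad
\dot\xi_{i,\kappa_i-1}=u_i\qquad(1\leq i\leq r).
\end{equation}
This changes $F$ and $W$ biholomorphically, and does not change $T$.

For the system \eqref{eq_brunovsky}, the equation
$(A+\widetilde BF)W=WT$ says that for some rows $y_1,\dots,y_r$,
\begin{equation}
\label{eq_rows}
\textrm{row }(i,p)\textrm{ of }W\textrm{ is }y_iT^p,
\textrm{ and row }i\textrm{ of }FW\textrm{ is }y_iT^{\kappa_i}.
\end{equation}
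The other rows of $F$ are arbitrary. Moreover, $W$ is invertible if
and only if $(T^\top,y_1^\top,\dots,y_r^\top)\in Y_\kappa$. Thus,
locally on the stratum, $Z$ is the product of a vector space and the
pull-back of $Y_\kappa$ under $x\mapsto T^\top$. The spray of
Lemma~\ref{lemma_krylov} pulls back, and together with translations
in the vector space it gives a dominating spray. So $Z\to\mC^N$ is
admissible.

Proposition~\ref{prop_transfer} now turns a solution of
\eqref{eq_similar} over $\CR$ into a solution over $R$. The converse
follows by taking Gelfand transforms. \qed

\subsection{Invariant flags}

Fix positive integers $n_1,\dots,n_q$ with sum $n$. With $\mC^N$ and
$\widetilde B$ as above, let $Z'$ be the set of all
$(x,F,P_1,\dots,P_q)$ such that
\begin{equation}
\label{eq_flag}
\begin{gathered}
P_iP_j=\delta_{ij}P_i,\qquad P_1+\dots+P_q=I,\qquad\tr P_i=n_i,\\
P_i(A+\widetilde BF)P_j=0\quad(i>j).
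\end{gathered}
\end{equation}

\begin{lemma}
\label{lemma_flag}
$Z'$ is a manifold, and $Z'\to\mC^N$ is a submersion. Over any
manifold on which the controllability indices are constant, it is a
holomorphic fibre bundle whose fibre is nonempty, connected, simply
connected and Oka. In particular, it is admissible.
\end{lemma}

\begin{proof}
For $q=1$ the fibres are vector spaces, so let $q\geq2$. Let $\frp$
be the space of block upper triangular matrices with block sizes
$n_1,\dots,n_q$, and let $L$ be the group of invertible block
diagonal matrices. The systems of idempotents in \eqref{eq_flag} form
the manifold $GL_n(\mC)/L$. So $Z'_x=E_x/L$, where
$$
E_x=\{(F,W):W^{-1}(A+\widetilde BF)W\in\frp\}.
$$
Since \eqref{eq_submersion} is a submersion, the first assertion
follows. Local triviality follows from the local reduction to
\eqref{eq_brunovsky}. It remains to study the fibre for that system.

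Suppose first that $r=1$. Then $A+\widetilde BF$ is a companion
matrix, determined by the first row of $F$. It has exactly one
invariant subspace for each monic divisor of its characteristic
polynomial. Consider the manifold of pairs consisting of $F$ and an
invariant flag of the given type. Map such a pair to the
characteristic polynomials of the $q$ successive quotients and the
remaining rows of $F$. This is a holomorphic bijection, and hence a
biholomorphism, onto an affine space. The splittings of a flag also
form an affine space. So $Z'_x$ is contractible, and it is Oka by
Proposition~\ref{prop_examples}.

Now let $r\geq2$. Put $n'=n-n_q$, and let $\frp'$ be the analogue of
$\frp$ for $n_1,\dots,n_{q-1}$. Write $W=[\,W'\;\;W''\,]$, where $W'$
has $n'$ columns. Then $(F,W)\in E_x$ if and only if
$(A+\widetilde BF)W'=W'T'$ for some $T'\in\frp'$. As in
\eqref{eq_rows}, the rows of $W'$ are then $y_i(T')^p$. Let
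$$
\Sigma=\{(T',y)\in\mC^{n'\times n'}\times\mC^{r\times n'}:
\textrm{the rows }y_i(T')^p,\;p<\kappa_i,\textrm{ do not span}\},
$$
and $Y'=(\frp'\times\mC^{r\times n'})\setminus\Sigma$. Given a point
of $Y'$, we are free to choose a completion $W''$ of $W'$, the matrix
$FW''$, and the rows of $FW'$ after the $r$th. Hence $E_x\to Y'$ is a
fibre bundle, whose fibre is $GL_{n_q}(\mC)$ times a vector space.

\medskip

\noindent{\bf Claim:} The complement of $Y'$ in
$\frp'\times\mC^{r\times n'}$ has codimension at least $2$.

\medskip

\noindent Since $r\geq2$ and $0<n'<n$, there are at least two tuples
$\nu$ with $0\leq\nu_i\leq\kappa_i$ and $\sum\nu_i=n'$. Let $d_\nu$
be the determinant of the rows $y_i(T')^p$, $p<\nu_i$, as a
polynomial on $\mC^{n'\times n'}\times\mC^{r\times n'}$. By
\eqref{eq_product}, the set $\{d_\nu\neq0\}$ is the product of an
affine space and $GL_{n'}(\mC)$. So its invertible regular functions
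are the constant multiples of the powers of $d_\nu$, which shows that
$d_\nu$ is irreducible. As $d_\nu$ has degree $\nu_i$ in $y_i$,
different $d_\nu$ are coprime. They all vanish on $\Sigma$, and so
$\Sigma$ has codimension at least $2$.

The set $\Sigma$ is invariant under changes of basis in $\mC^{n'}$.
The triples consisting of $T'$, $y$ and a $T'$-invariant flag form a
vector bundle over the flag manifold, with fibre
$\frp'\times\mC^{r\times n'}$ and of total dimension $n'^2+rn'$. A
cyclic matrix has only finitely many invariant flags. Hence the part
of $\Sigma\cap(\frp'\times\mC^{r\times n'})$ where $T'$ is cyclic has
codimension at least $2$.

Finally, if $n'=1$ every matrix is cyclic. If $n'\geq2$, the
noncyclic matrices form an algebraic cone in $\frp'$. It meets the
plane spanned by $\diag(1,\dots,n')$ and the upper triangular
nilpotent Jordan block only at $0$. So it too has codimension at
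least $2$. This proves the claim.

\medskip

Thus $Y'$ is connected, simply connected and Oka. By
Proposition~\ref{prop_examples}, $E_x$ and $E_x/L$ are Oka. Also,
$E_x$ is connected, and its fundamental group is generated by a loop
in an orbit of $GL_{n_q}(\mC)\subset L$. As $L$ is connected, $E_x/L$
is simply connected.
\end{proof}

\begin{lemma}
\label{lemma_triangular}
Let $(A,B)$ be reachable over $R$. Suppose that for some $F$ over
$R$, the matrix $A+BF$ preserves a chain
$0=X_0\subset\dots\subset X_n=R^n$ whose successive quotients are
projective of rank one. Then $(A,B)$ is pole assignable.
\end{lemma}

\begin{proof}
We write $A$ for the current closed-loop matrix. It acts on
$X_i/X_{i-1}$ as multiplication by some $a_i\in R$. By reachability,
$B$ maps onto $X_n/X_{n-1}$. So a feedback vanishing on $X_{n-1}$ can
replace $a_n$ by any $\mu\in R$. Suppose that $\mu-a_i$ is invertible
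for all $i<n$. Then $A-\mu I$ maps $X_n$ into $X_{n-1}$ and is
invertible on $X_{n-1}$, so its kernel is a complement of $X_{n-1}$.
Putting this kernel first, we get an invariant chain with the scalars
$(\mu,a_1,\dots,a_{n-1})$.

Let $\lambda_1,\dots,\lambda_n\in R$. Use this move $n$ times, with
successively larger constants $\mu$. Afterwards every $a_i-\lambda_j$
is invertible. Next use it with $\mu=\lambda_1$, and pass to the
quotient by the first member of the new chain. The quotient system is
reachable, and its feedbacks lift. Repeating the move there with
$\lambda_2$, and so on, we arrive at a chain with the scalars
$\lambda_1,\dots,\lambda_n$. This gives \eqref{eq_poles}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poles}]
Each of (1) and (2) implies (3). If (3) holds, then $F$ and the
eigenprojections of $\widehat A+\widehat BF$ solve \eqref{eq_flag}
over $\CR$, with all $n_i=1$. By Lemma~\ref{lemma_flag} and
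Proposition~\ref{prop_transfer}, \eqref{eq_flag} has a solution over
$R$. Lemma~\ref{lemma_triangular}, with $X_i=(P_1+\dots+P_i)R^n$,
gives (1). The same lemma for the Banach algebra $\CR$ gives (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_dim2}]
Take all $n_i=1$, and assign to $\varphi\in M(R)$ the fibre of $Z'$
over the value of the data at $\varphi$. Since $Z'\to\mC^N$ is a
submersion, this set-valued map is lower semicontinuous, and its
values are closed and equi-locally contractible. They are nonempty,
connected and simply connected by Lemma~\ref{lemma_flag}. On a
compact Hausdorff space of dimension at most $2$, such a map has a
continuous selection, by Michael's theorem \cite[Theorem~1.2]{Mic}.
Now apply Proposition~\ref{prop_transfer} and
Lemma~\ref{lemma_triangular}.
\end{proof}

\subsection{Moving groups of poles}

Over $\CR$ we have adjoints at our disposal, and so we can use the
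classical Gramian feedback; compare \cite{Kle}. Let $V$ be a
subbundle of $M(R)\times\mC^n$, with the induced inner product. If
$\mK=\mR$, then bundles and bundle maps are required to be compatible
with conjugation. The constructions below preserve this
compatibility.

\begin{lemma}
\label{lemma_gramian}
Let $A:V\to V$ and $B:M(R)\times\mC^m\to V$ be continuous bundle maps
that form a controllable pair at each point. For all $\alpha>0$ and
$\beta\in\mK$ there is a continuous $F$ such that $A+BF$ is
continuously similar to $\alpha A+\beta I$.
\end{lemma}

\begin{proof}
By the spectrum of $A$ we mean the compact set of all its pointwise
eigenvalues. Suppose that $A$ is invertible, and that its spectrum
lies entirely inside, or entirely outside, the circle $|s|=t$. Put
$$
Q=\sum_{k\geq0}t^{-2k}A^kBB^*(A^*)^k\quad\textrm{or}\quad
Q=-\sum_{k<0}t^{-2k}A^kBB^*(A^*)^k,
$$
respectively. By controllability $Q$ is definite, and
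$Q-t^{-2}AQA^*=BB^*$. With $F=t^2B^*(A^*)^{-1}Q^{-1}$, this becomes
$$
(A+BF)Q=Q\,t^2(A^*)^{-1}.
$$
Apply this first with a large $t$. The new spectrum lies outside the
circle of radius $t\sqrt\alpha$, and so we can apply it again with
that radius. The resulting closed-loop map is similar to $\alpha A$.

Using $A-cI$ in place of $A$, we can therefore reach
$\alpha A+(1-\alpha)cI$ up to similarity, for any $c\in\mK$ outside
the spectrum. Write $\alpha=\alpha_1\alpha_2$ with positive
$\alpha_1,\alpha_2\neq1$, and take two such steps, with centres
$c_1,c_2$ satisfying
$\alpha_2(1-\alpha_1)c_1+(1-\alpha_2)c_2=\beta$. After the first
step, the spectrum lies within a fixed distance of $(1-\alpha_1)c_1$,
while
$$
c_2-(1-\alpha_1)c_1=\frac{\beta-(1-\alpha_1)c_1}{1-\alpha_2}.
$$
So both steps are allowed if $c_1$ is large. Together they give
$\alpha A+\beta I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_shift}]
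Use Lemma~\ref{lemma_gramian} for the trivial bundle, and then
Theorem~\ref{thm_similar} with $T=\alpha A+\beta I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_multiple}]
The feedback $F_0$ and the Riesz projections of
$\widehat A+\widehat BF_0$ for the discs $\Delta_i$ solve
\eqref{eq_flag} over $\CR$. By Lemma~\ref{lemma_flag} and
Proposition~\ref{prop_transfer}, there is a solution
$F_1,P_1,\dots,P_q$ over $R$. Put $T_i=P_i(A+BF_1)P_i$. We know
nothing about the spectra of the $T_i$, except that they are bounded.
For small $\alpha>0$, however, the matrix
$$
T=\sum_{i=1}^q(\alpha T_i+\lambda_iP_i)\in R^{n\times n}
$$
has $n_i$ eigenvalues within $\epsilon$ of $\lambda_i$ at each point
of $M(R)$. By Theorem~\ref{thm_similar}, it is enough to reach
$\widehat T$ up to similarity over $\CR$.

The matrix $\widehat A+\widehat B\widehat F_1$ has an invariant flag
of subbundles, and on the successive quotients it acts as the
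$\widehat T_i$ do on the ranges of the $\widehat P_i$. By
Lemma~\ref{lemma_gramian}, there is a continuous feedback for which
the closed-loop matrix has an invariant flag with quotient maps
isomorphic to $\alpha\widehat T_i+\lambda_1I$. Pass to the quotient
by the first member of this flag, identified with its orthogonal
complement. The quotient system is controllable, and we apply the
lemma to it with the factor $1$ and the shift $\lambda_2-\lambda_1$.
The new feedback lifts to one that vanishes on the first member.
Continuing in this way, we obtain an invariant flag with quotient
maps isomorphic to $\alpha\widehat T_i+\lambda_iI$. Their spectra are
disjoint, so the Riesz projections split the flag. The closed-loop
matrix is thus similar to $\widehat T$ over $\CR$.
\end{proof}

\section{Applications to delay and spatially invariant systems}
\label{section_applications}

A system with point delays $h_1,\dots,h_d\geq0$ can be written as
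\begin{equation}
\label{eq_delay}
\dot x=A(z)x+B(z)u,
\end{equation}
where $A$ and $B$ are polynomial matrices in $z=(z_1,\dots,z_d)$, and
$(z_jx)(t)=x(t-h_j)$. Under the feedback $u=F(z)x$, its
characteristic roots are the zeros of
$$
\det\big(sI-(A+BF)(e^{-sh_1},\dots,e^{-sh_d})\big).
$$
For $d=1$, a reachable system can be given any decay rate, by Morse's
theorem \cite{Mor}. For $d\geq2$ that theorem fails, but this
consequence of it survives.

\begin{corollary}
\label{cor_delay}
Let $A,B$ be matrices over $\mR[z_1,\dots,z_d]$, and let
$\varrho\geq1$. Suppose that $(A(z),B(z))$ is controllable for all
$z\in\mC^d$ with $\max_j|z_j|\leq\varrho$. Then for each
$\gamma\geq0$ there is an $F$ over $\mR[z_1,\dots,z_d]$ such that all
closed-loop characteristic roots satisfy $\re s<-\gamma$, for all
delays with $\max_je^{\gamma h_j}\leq\varrho$.
\end{corollary}

\begin{proof}
Let $R$ be the algebra of real power series $\sum f_\nu z^\nu$ with
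$\sum|f_\nu|\varrho^{|\nu|}<\infty$. Then $M(R)$ is the closed
polydisc of radius $\varrho$. Corollary~\ref{cor_shift} gives an $F$
over $R$ such that all eigenvalues of $(A+BF)(z)$ have real part less
than $-\gamma$ on this polydisc. By compactness, a sufficiently long
partial sum of $F$ has the same property. If $\re s\geq-\gamma$, then
$(e^{-sh_1},\dots,e^{-sh_d})$ is in the polydisc, and so $s$ is not a
characteristic root.
\end{proof}

With $\varrho=1$ and $\gamma=0$, this gives one feedback that
stabilizes \eqref{eq_delay} for all values of the delays. If $(A,B)$
is reachable over the polynomial ring, then $\varrho$ is arbitrary,
and any decay rate can be achieved for given delays.

\begin{example}[Two delays, complex coefficients]
Let $(A,B)$ be a pair over $\mC[z_1,z_2]$ that is controllable on the
closed unit bidisc, and hence on a larger open bidisc $\Omega$. Take
all $n_i=1$. By Lemma~\ref{lemma_flag}, the solutions of
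\eqref{eq_flag} form a stratified fibre bundle over $\Omega$ with
connected, simply connected Oka fibres. (The $C_k$ can be chosen
holomorphically on $\Omega$.) Over a Stein space of dimension $2$,
such a bundle has a holomorphic section \cite[\S7]{For1}. By
Lemma~\ref{lemma_triangular}, $(A,B)$ is pole assignable over the
algebra of absolutely convergent power series on the closed unit
bidisc. So any $n$ characteristic roots can be assigned by an
absolutely convergent series of point delays, although a finite sum
need not suffice \cite{Tan}.
\hfill$\Diamond$
\end{example}

\begin{example}[Weighted Wiener algebras]
Let $w=(w_k)_{k\in\mathbb Z}$ be a positive, even, submultiplicative
sequence. Let $W_w(\mT)$ be the complex Banach algebra of series
$\sum f_kz^k$ with $\sum w_k|f_k|<\infty$. Matrices over $W_w(\mT)$
describe spatially invariant systems whose interactions decay at a
rate prescribed by $w$. The maximal ideal space is the annulus
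$1/\varrho\leq|z|\leq\varrho$, where $\varrho=\lim w_k^{1/k}$.

The natural involution is symmetric only when $\varrho=1$, and this
is the case in which \cite{CurSas} places the Riccati solution in the
algebra for all stabilizable and detectable data. Exponential weights
are thereby excluded. For every $\varrho$, however, the annulus has
dimension at most $2$. By Corollary~\ref{cor_dim2}, a pair over
$W_w(\mT)$ that is controllable on the annulus is pole assignable, by
a feedback with the same spatial decay as the data. If the data have
real coefficients, then Corollary~\ref{cor_shift} gives a feedback
with real coefficients and the same spatial decay that achieves any
prescribed decay rate in time.
\hfill$\Diamond$
\end{example}

\end{document}
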